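\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Minimax Testing Scale of General Stein Discrepancies:\\
The Second Moment Method Is Tight\\ under Bounded Likelihood Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax scale of the kernel Stein discrepancy is a Hilbert--Schmidt
scale, found by matching a U-statistic with a second moment ($\chi^2$)
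lower bound. We show that this match is an instance of a general theorem.
For every target and every class of alternatives with likelihood ratios at
most $B$, the second moment bound, optimized over priors, determines the
sample complexity of goodness-of-fit testing at every error level
$\delta\le1/4$, up to a factor $O(B)$ that cannot be improved. For
detecting an arbitrary set of signals in Gaussian noise, no boundedness is
needed, and the method locates the detection threshold within a sharp
factor $\sqrt2$ in amplitude. As a consequence, for every Stein
discrepancy or integral probability metric and every sample size, we
characterize the testing radius and the best upper confidence bound at the
target, over bounded likelihood ratios and up to a factor $O(B)$. Both are
given by the Hilbert--Schmidt size of the best polynomial majorant of the
discrepancy.
\end{abstract}

\section{Introduction}\label{sec:intro}

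A discrepancy to a target $P_0$ is a useful diagnostic only down to the
scale at which a sample can certify that it is small. For the kernel Stein
discrepancy (KSD) of \citet{liu2016} and \citet{chwialkowski2016}, this
scale is known. \citet{gogolashvili2026} proved that for large $n$ the
minimax estimation risk is of order $\sqrt{\|C_\star\|_{\HS}/n}$, where
$C_\star$ is the covariance operator of the Stein feature. The plug-in
estimator has the larger error $\sqrt{\operatorname{tr}(C_\star)/n}$. The
upper bound comes from a U-statistic, and the lower bound from the second
moment of the likelihood ratio of a mixture of alternatives.

Many discrepancies in use have no Hilbert structure. Examples are the
classical Stein discrepancy \citep{gorham2015}, the $L^p$ feature Stein
discrepancies \citep{huggins2018}, and most integral probability metrics
(IPMs). There is then no spectrum from which to build a prior or a
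statistic. We ask what replaces the Hilbert--Schmidt scale, and whether
U-statistics and second moments still meet.

The last question is a basic one in minimax testing. The second moment
bound of \citet{burnashev1979} and Ingster \citep{ingster2003} is the
standard source of lower bounds; see, for example,
\citep{baraud2002,paninski2008,balakrishnan2019}. It involves only inner
products between pairs of alternatives. By contrast, the exact formula of
Kraft and Le Cam \citep{lecam1973} involves the total variation distance
to a mixture of $n$-fold products. Tightness of the second moment bound is
normally shown one problem at a time, by designing a test that matches it.
\citet{addario2010} do this for several combinatorial classes of Gaussian
signals. For arbitrary IPMs and unrestricted alternatives, \citet{bun2026}
give upper and lower bounds through Rademacher complexity, and these can
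be polynomially far apart.

There is a well-known obstacle to a general converse. A large second
moment yields a statistic whose mean under the alternative is large
compared with its standard deviation under the null. That mean may come
from a rare event, in which case the statistic gives no test
\citep{kunisky2019}. Rare events do cause losses. In several spiked
Gaussian models the second moment bound misses the threshold by a factor
$\sqrt2$ \citep{banks2018}, and \citet{perry2020} closed such gaps by
conditioning on the noise. We show that once the prior is optimized, the
loss in the Gaussian shift model never exceeds this factor. Under sampling
with bounded likelihood ratios, it is also at most a constant.

Our tool is reverse hypercontractivity. It was discovered by
\citet{borell1982}, extended to general product spaces by
\citet{mossel2013}, and used by \citet{liu2020} to smooth tests in proofs
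of information-theoretic converses. We apply it to the square of a
statistic. For sampled data we prove a sharp version in which the
observations come from the unknown alternative and the noise comes from
the target. To our knowledge, the resulting converse to the second moment
method is new.

\paragraph{Contributions.}
Let $\cA$ be any class of distributions with $dP/dP_0\le B$. Write
$f=dP/dP_0-1$, and let $f,f'$ be independent draws from a prior $\pi$ on
$\cA$. We prove that the minimax sum of errors $R_n$ for testing $P_0$
against $\cA$ satisfies
\begin{equation}\label{eq:headline}
 \frac1{2\inf_\pi\E(1+\ip f{f'})^n}\;\le\;R_n\;\le\;
 \left[\inf_\pi\E\Bigl(1+\frac{\ip f{f'}}{(1+\sqrt B)^2}\Bigr)^{n}\right]^{-1/2}.
\end{equation}
The left inequality is classical, and the right one is our main result.
It has three consequences, each up to a factor $O(B)$.

First, the sample complexity is given by a formula in the moments of
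$\ip f{f'}$. For classes with a transitive symmetry, the formula needs no
optimization over priors. Second, testing against $\cA$ has the same
sample complexity as detecting the signals $f$ in Gaussian white noise.
This requires no smoothness, unlike asymptotic equivalence of the two
experiments \citep{nussbaum1996,brown1998}. Third, the testing radius of an
arbitrary discrepancy, over bounded likelihood ratios, is a
Hilbert--Schmidt scale built from polynomials of all degrees. It is
attained by roots of smoothed U-statistics. For KSD and large $n$, degree
two suffices and we recover the scale of \citep{gogolashvili2026}.

These characterizations concern tests and upper confidence bounds. For
two-sided estimation they give only a lower bound, since estimating a
non-Hilbertian norm can be much harder than testing whether it vanishes
\citep{lepski1999,liang2019}. We make no claim of computational
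efficiency.

\paragraph{Notation.}
We write $\E_0$ and $\E_P$ for expectation when the observations are
i.i.d.\ from $P_0$ and from $P$. The centered functions in $L^2(P_0)$ form
the space $L^2_0$, with inner product $\ip\cdot\cdot$. A tensor in
$(L_0^2)^{\otimes k}$ is a function of $k$ variables that is centered in
each of them, and $\|\cdot\|_{\HS}$ is its norm in $L^2(P_0^{\otimes k})$.
The symbols $\lesssim$ and $\asymp$ hide absolute constants, unless a
subscript shows a dependence. Tests may be randomized, and $1/0=\infty$.

\paragraph{Organization.}
Section~\ref{sec:setup} defines the testing problems and the general
Hilbert--Schmidt scale. Section~\ref{sec:main} gives the upper bounds
(Theorems~\ref{thm:test}, \ref{thm:gauss} and~\ref{thm:ustat}), then the
lower bounds, and combines them in Corollaries~\ref{cor:sample}
and~\ref{cor:scale}. It ends with two examples at a Gaussian target. The
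remaining proofs are in the appendix.

\section{Setup}\label{sec:setup}

Let $P_0$ be a probability measure on a standard Borel space $\mathcal X$.
For $B\ge1$, put
\[
 \cP_B:=\{P:\ P\ll P_0,\ dP/dP_0\le B\},\qquad
 r:=\frac1{1+\sqrt B},\qquad \kappa:=r^2\ge\frac1{4B}.
\]
We identify $P\in\cP_B$ with $f=dP/dP_0-1\in L^2_0$. Then
$\|f\|_\infty\le B$ and $\|f\|_2^2\le B-1$. The class $\cP_2$ consists of
the centered functions with $\|f\|_\infty\le1$.

The minimax testing risk against a class $\cA\subseteq\cP_B$ is
\[
 R_n(\cA):=\inf_{\varphi:\mathcal X^n\to[0,1]}
 \Bigl\{\E_0\varphi+\sup_{P\in\cA}\E_P(1-\varphi)\Bigr\},
 \qquad R_n(\emptyset):=0 .
\]
A prior is a Borel probability measure $\pi$ on $\cA\subseteq L^2_0$. The
likelihood ratio of its mixture is
$\Lambda_\pi=\int\prod_{i\le n}(1+f(X_i))\,d\pi(f)$. With $f,f'$
independent draws from $\pi$, define
\[
 M_n(\lambda):=\inf_\pi\E\bigl(1+\lambda\ip f{f'}\bigr)^n,\qquad
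 m_k(\pi):=\E\ip f{f'}^k=\|\E f^{\otimes k}\|_{\HS}^2\ge0 .
\]
Thus $M_n(1)=\inf_\pi\E_0\Lambda_\pi^2$ is the optimized second moment.

We also consider the Gaussian model $Y=\sqrt t\,\theta+Z$, where $Z$ is a
sequence of independent standard normal variables. The null is $\theta=0$
and the alternative is a set $\Theta\subseteq\ell^2$. We denote the
minimax sum of errors by $R^{\mathrm G}_t(\Theta)$ and put
\[
 M^{\mathrm G}(t):=\inf_\pi\E\exp\bigl(t\ip\theta{\theta'}\bigr).
\]
Writing $\cA$ in an orthonormal basis of $L^2_0$ and taking $\Theta=\cA$
gives the white noise version of the sampling problem.

A discrepancy is specified by a family $\mathcal F$ of test functions:
\[
 D(P):=\sup_{u\in\mathcal F}|\E_Pu(X)| .
\]

\begin{assumption}\label{ass:D}
Every $u\in\mathcal F$ satisfies $\E_0u=0$, and
$\sup_{u\in\mathcal F}\E_0|u|<\infty$.
\end{assumption}

For a Langevin--Stein discrepancy,
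$u=\nabla\log p_0\cdot g+\nabla\cdot g$ with $g$ in a class of vector
fields, and the first condition is Stein's identity. For an IPM it is
arranged by centering. The second condition says that $D$ is bounded on
$\cP_2$. We extend $D$ to the seminorm
$D(f)=\sup_{u\in\mathcal F}|\E_0fu|$ on bounded centered functions.

Two quantities describe how well $D$ can be resolved at the target. They
are the testing radius and the size of the best upper confidence bound:
\begin{align*}
 \varepsilon_n&:=\inf\bigl\{\varepsilon>0:\
   R_n(\{P\in\cP_B:D(P)\ge\varepsilon\})\le\tfrac14\bigr\},\\
 \mathcal U_n&:=\inf\bigl\{\E_0T:\ T\ge0,\
   P^{\otimes n}(T\ge D(P))\ge\tfrac78\ \text{ for all }P\in\cP_B\bigr\}.
\end{align*}

We now define the scale that governs them. Call a sequence
$A=(A_k)_{k\ge1}$ of symmetric tensors $A_k\in(L^2_0)^{\otimes k}$
\emph{normalized} if $k!\,\|A_k\|_{\HS}^2\le1$ for all $k$. Put
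\[
 A_k(f):=\ip{A_k}{f^{\otimes k}},\qquad
 [f]_A:=\sup_{k\ge1}|A_k(f)|^{1/k}.
\]
A \emph{polynomial majorant} of $D$ is a triple $(a,b,A)$, with $a,b\ge0$
and $A$ normalized, such that
\begin{equation}\label{eq:majorant}
 D(f)\le a\|f\|_\infty+b\,[f]_A
 \qquad\text{for all bounded centered }f .
\end{equation}
The \emph{Hilbert--Schmidt scale} of $D$ and its large-sample coefficient
are
\[
 H_n(D):=\inf_{(a,b,A)}\Bigl\{a+\frac b{\sqrt n}\Bigr\},\qquad
 \mathfrak h(D):=\inf_{(0,b,A)}b\in[0,\infty],
\]
where the infima run over polynomial majorants.

Finally, we introduce the resampling operator. Given $x\in\mathcal X^n$,
form $\widetilde X$ by treating the coordinates independently: keep $x_i$
with probability $r$, and otherwise replace it by a fresh draw from $P_0$.
For $h\ge0$, set
\[
 (Sh)(x):=\E\,h(\widetilde X).
\]
If the input is i.i.d.\ from $P$, the output is i.i.d.\ from
$P_r:=rP+(1-r)P_0=(1+rf)P_0$. In particular, $\E_0Sh=\E_0h$.

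\section{Main Results}\label{sec:main}

We first turn second moments into tests and confidence bounds. We then
give the lower bounds and compare the two sides.

\subsection{Upper bounds}

The following inequality removes the obstacle of rare events. If a
statistic has a large mean, then its resampled square is unlikely to be
small, whatever the variance of the statistic may be.

\begin{lemma}[Resampling inequality]\label{lem:key}
For every $n\ge1$, $P\in\cP_B$ and measurable $U:\mathcal X^n\to\R$,
\[
 \E_P\frac1{S(U^2)}\le\frac1{(\E_{P_r}|U|)^2}.
\]
\end{lemma}

\begin{proof}
We may assume that $U^2$ is bounded and bounded away from zero. Indeed,
the result for $\min(U^2,L)+\eta$ gives
$\E_P(S(U^2)+\eta)^{-1}\le(\E_{P_r}\min(|U|,\sqrt L))^{-2}$, and we can
let $\eta\downarrow0$ and $L\uparrow\infty$.

Let $n=1$ and $w=|U|$. By homogeneity assume $\E_0w^2=1$, so that
$S(w^2)=y:=1-r+rw^2$. Direct expansion gives
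$1/y-1+2r(w-1)=r(w-1)^2(2rw+2r-1)/y$, and therefore
\[
 1-2r(w-1)+\frac{r^2(w-1)^2}{1-r}-\frac1y
 =\frac{r(w-1)^2(rw-1+r)^2}{(1-r)\,y}\ge0 .
\]
Integrate under $P$. We have
$\E_P(w-1)^2\le B\,\E_0(w-1)^2=2B(1-\E_0w)$ and $Br^2=(1-r)^2$. Hence
\[
 \E_P\frac1y\le1-2r(\E_Pw-1)-2(1-r)(\E_0w-1)
 =3-2\E_{P_r}w\le\frac1{(\E_{P_r}w)^2}.
\]
The last step is the inequality $2z+z^{-2}\ge3$ for $z>0$.

For the induction on $n$, let $\mathcal H(v)=(\E_Pv^{-1})^{-1}$ be the
harmonic mean. By Cauchy--Schwarz,
$\mathcal H(v)=\inf\{\E_P[c^2v]:c\ge0,\ \E_Pc=1\}$. Thus $\mathcal H$ is
monotone, and the harmonic mean of an average is at least the average of
the harmonic means. Let $\mathcal H_1,S_1$ act on the first coordinate and
$\mathcal H',S'$ on the others. Put
$w(x_1)=\E_{P_r}|U(x_1,X_2,\dots,X_n)|$. Then
\[
 \mathcal H(S(U^2))=\mathcal H_1\mathcal H'(S_1S'U^2)
 \ge\mathcal H_1\bigl(S_1\mathcal H'(S'U^2)\bigr)
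 \ge\mathcal H_1(S_1w^2)\ge(\E_{P_r}|U|)^2 ,
\]
where the last two steps use the cases $n-1$ and $1$.
\end{proof}

\begin{theorem}[Converse to the second moment method]\label{thm:test}
For every nonempty $\cA\subseteq\cP_B$ and every $n\ge1$, there is a
statistic $G\ge0$ such that
\begin{equation}\label{eq:G}
 \E_0G\le\frac1{M_n(\kappa)},\qquad \sup_{P\in\cA}\E_P\frac1G\le1 .
\end{equation}
Consequently,
\begin{equation}\label{eq:upper}
 R_n(\cA)\le M_n(\kappa)^{-1/2}
 \qquad\text{and}\qquad
 \sup_\pi\E_0\sqrt{\Lambda_\pi}\le M_n(\kappa)^{-1/2}.
\end{equation}
\end{theorem}

\begin{proof}
For $f\in\cA$, let $L_f=\prod_{i\le n}(1+rf(X_i))$ be the likelihood ratio
of $P_r^{\otimes n}$. Then $\E_0L_fL_{f'}=(1+\kappa\ip f{f'})^n$. Let
$L_\star$ be the point of smallest norm in the closed convex hull of
$\{L_f:f\in\cA\}$ in $L^2(P_0^{\otimes n})$. It satisfies
\[
 \E_0L_\star^2\ge M_n(\kappa)\ge1,\qquad
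 \E_0L_\star L_f\ge\E_0L_\star^2\quad\text{for all }f\in\cA .
\]
Put $U=L_\star/\E_0L_\star^2$ and $G=S(U^2)$. Then
$\E_0G=\E_0U^2\le1/M_n(\kappa)$, and $\E_{P_r}U\ge1$ for all $P\in\cA$.
Lemma~\ref{lem:key} gives \eqref{eq:G}.

We pass to a test by an argument that will be used again. Suppose that,
for some $s,\eta>0$,
\begin{equation}\label{eq:moments}
 \E_0G\le\eta\qquad\text{and}\qquad
 \E\,G^{-s}\le1\ \text{ under every alternative}.
\end{equation}
Set $\beta=s/(1+s)$, $z=G/\eta^{1-\beta}$ and $\varphi=\min(1,\beta z)$.
The weighted arithmetic--geometric mean inequality gives
$\beta z+(1-\beta)z^{-s}\ge1$, so $1-\varphi\le(1-\beta)z^{-s}$. The two
errors of $\varphi$ are thus at most $\beta\eta^\beta$ and
$(1-\beta)\eta^\beta$. Hence
\begin{equation}\label{eq:totest}
 \eqref{eq:moments}\quad\Longrightarrow\quad
 \text{the minimax sum of errors is at most }\eta^{s/(1+s)} .
\end{equation}
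Taking $s=1$ proves the first bound in \eqref{eq:upper}. The second
follows from $(\E_0\sqrt{\Lambda_\pi})^2\le\E_0G\cdot\int\E_PG^{-1}\,d\pi$,
which is the Cauchy--Schwarz inequality.
\end{proof}

In the Gaussian model, Borell's inequality takes the place of
Lemma~\ref{lem:key}, and the set of signals is unrestricted.

\begin{theorem}[Gaussian converse]\label{thm:gauss}
For every nonempty $\Theta\subseteq\ell^2$, every $t>0$ and every
$0<\lambda<1/2$,
\[
 R^{\mathrm G}_t(\Theta)\le M^{\mathrm G}(\lambda t)^{-(1-2\lambda)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. Suppose that the optimized
second moment diverges along a sequence of Gaussian problems. The theorem
shows that both errors can be made to vanish once the signals are
multiplied by any fixed number larger than $\sqrt2$.

We next apply Lemma~\ref{lem:key} to U-statistics. Given a polynomial
majorant $(a,b,A)$ and $\delta\in(0,1)$, define
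\begin{align*}
 U_k&:=\binom nk^{-1}\sum_{i_1<\dots<i_k}A_k(X_{i_1},\dots,X_{i_k}),
 \qquad 1\le k\le n,\\
 T_\delta&:=aB+b\sqrt{\frac{eB}n}
 +\frac br\max_{k\le n}\Bigl(\frac{S(U_k^2)}\delta\Bigr)^{1/(2k)} .
\end{align*}
This is the analogue of the square-root U-statistic for KSD.

\begin{theorem}[U-statistic confidence bound]\label{thm:ustat}
Under Assumption~\ref{ass:D}, for every $n\ge1$ and $P\in\cP_B$,
\[
 P^{\otimes n}\bigl(T_\delta\ge D(P)\bigr)\ge1-\delta,
 \qquad\text{and}\qquad
 \E_0T_\delta\le aB+12\,b\sqrt{\frac B{\delta n}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:ustat}. It uses the variance of $U_k$
only at the target, where $U_k$ is degenerate and the variance is a
multiple of $\|A_k\|_{\HS}^2$.

\subsection{Lower bounds}

We recall the second moment bound \citep{burnashev1979,ingster2003}, in a
form that remains useful for small errors.

\begin{proposition}[Classical second moment bound]\label{prop:classical}
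For nonempty $\cA$ and $\Theta$,
\[
 R_n(\cA)\ge\frac1{2M_n(1)}\ge\frac1{2\inf_\pi\E e^{n\ip f{f'}}},
 \qquad
 R_t^{\mathrm G}(\Theta)\ge\frac1{2M^{\mathrm G}(t)} .
\]
\end{proposition}

\begin{proof}
If $\Lambda$ is the likelihood ratio of a mixture, every test has risk at
least $\E_0\min(1,\Lambda)$. By Cauchy--Schwarz this is at least
$\frac12(\E_0\sqrt\Lambda)^2$. H\"older's inequality and $\E_0\Lambda=1$
give $(\E_0\sqrt\Lambda)^2\ge1/\E_0\Lambda^2$. The second moment equals
$\E(1+\ip f{f'})^n$ under sampling and $\E e^{t\ip\theta{\theta'}}$ in the
Gaussian model. Finally, $0\le1+\ip f{f'}\le e^{\ip f{f'}}$.
\end{proof}

For a discrepancy, the separation that this method certifies is
\[
 W_n(D):=\sup\Bigl\{\varepsilon\ge0:\ \text{some prior on }
 \{f\in\cP_2:D(f)\ge\varepsilon\}\text{ has }
 \E e^{n\ip f{f'}}\le\tfrac32\Bigr\}.
\]
With no eigenbasis available, we obtain a good prior by duality.

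\begin{theorem}[Hilbert--Schmidt lower bound]\label{thm:lower}
Under Assumption~\ref{ass:D}, for every $B\ge2$ and $n\ge1$,
\[
 \varepsilon_n\ge W_n(D)\ge\tfrac14H_n(D).
\]
Moreover, $\liminf_{n\to\infty}\sqrt n\,W_n(D)\ge\mathfrak h(D)/3$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. If no prior exists at a given
separation, a separating hyperplane in the space of tensor sequences
supplies a polynomial majorant.

\subsection{Minimax optimality and sharpness of the constants}

For a nonempty $\cA\subseteq\cP_B$, let $n^\star(\delta)$ be the smallest
$n$ with $R_n(\cA)\le\delta$. Let $t^\star(\delta)$ be the infimum of the
$t$ with $R^{\mathrm G}_t(\cA)\le\delta$. Both are infinite when no such
value exists. Define
\begin{equation}\label{eq:N}
 N(\delta):=\sup_\pi\ \inf_{k\ge1}\ \frac k{(\delta\,m_k(\pi))^{1/k}} .
\end{equation}
Call a prior $\pi_0$ \emph{homogeneous} if the law of $\ip f{f'}$, for
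$f'\sim\pi_0$, is the same for every $f\in\cA$. An example is the
invariant prior when a compact group of isometries acts transitively on
$\cA$.

\begin{corollary}[Sample complexity]\label{cor:sample}
For every nonempty $\cA\subseteq\cP_B$ and $0<\delta\le1/4$,
\[
 \frac{N(\delta)}{25}\le n^\star(\delta)\le16B\,N(\delta),
 \qquad
 \frac{N(\delta)}{25}\le t^\star(\delta)\le8N(\delta).
\]
If a homogeneous prior exists, it attains the supremum in \eqref{eq:N}.
\end{corollary}

\begin{proof}
Write $N=N(\delta)$ and let $0<t<N/(9e)$. Some prior has
$m_k\le\delta^{-1}(k/(9et))^k$ for all $k$. Since $k!\ge(k/e)^k$,
\[
 \E e^{t\ip f{f'}}\le1+\delta^{-1}\sum_{k\ge1}9^{-k}=1+\frac1{8\delta}.
\]
By Proposition~\ref{prop:classical}, the Gaussian risk is at least
$\delta/(2\delta+\frac14)>\delta$. So is the sampling risk, if $t=n$ is an
integer. As $9e<25$, both lower bounds follow.

For the upper bounds assume $N<\infty$. Since
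$m_k\le(B-1)^k\le\kappa^{-k}$, the $k$th term in \eqref{eq:N} is at least
$k\kappa$. In particular $N\ge\kappa$. Let $\ell=\lfloor N/\kappa\rfloor+1$.
Every prior has some $k$ with $k(\delta m_k)^{-1/k}<\kappa\ell$, and this
forces $k<\ell$. All the moments are nonnegative, so
\[
 \E(1+\kappa\ip f{f'})^\ell\ge\binom\ell k\kappa^km_k
 \ge\Bigl(\frac{\kappa\ell}k\Bigr)^km_k>\frac1\delta .
\]
Take two independent samples of size $\ell$ and multiply their statistics
from \eqref{eq:G}. The product satisfies \eqref{eq:moments} with $s=1$ and
$\eta=\delta^2$. By \eqref{eq:totest},
$n^\star(\delta)\le2\ell\le4N/\kappa\le16BN$.

If $t>8N$, the exponential series gives $M^{\mathrm G}(t/8)\ge1/\delta$ in
the same way. With an independent copy $Z'$ of the noise,
$(Y\pm Z')/\sqrt2$ are two independent observations at level $t/2$.
Multiplying their statistics from Appendix~\ref{app:gauss}, with
$\lambda=1/4$, gives $R^{\mathrm G}_t\le\delta$.

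Finally, if $\pi_0$ is homogeneous, then
$\ip{\E_\pi f^{\otimes k}}{\E_{\pi_0}f^{\otimes k}}=m_k(\pi_0)$ for every
$\pi$. Cauchy--Schwarz gives $m_k(\pi)\ge m_k(\pi_0)$ for all $k$.
\end{proof}

For fixed $B$, the difficulty of a goodness-of-fit problem thus depends,
up to constants, only on the Gram matrix of the alternatives in
$L^2(P_0)$. Any detection rate proved in white noise for such a class
holds under sampling, and conversely.

\begin{corollary}[The scale of a general discrepancy]\label{cor:scale}
Under Assumption~\ref{ass:D}, for every $B\ge2$ and $n\ge1$,
\[
 \tfrac14H_n(D)\le W_n(D)\le\varepsilon_n\le8\,\mathcal U_n\le272B\,H_n(D).
\]
Moreover,
\[
 \tfrac13\mathfrak h(D)\le\liminf_{n\to\infty}\sqrt n\,\varepsilon_n
 \le\sup_{n}\sqrt n\,\varepsilon_n\le272\sqrt B\,\mathfrak h(D).
\]
In particular, $D$ can be tested over $\cP_B$ at the rate $n^{-1/2}$ if
and only if $\mathfrak h(D)<\infty$.
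\end{corollary}

\begin{proof}
Let $T$ be admissible in the definition of $\mathcal U_n$, and let
$\varepsilon>8\E_0T$. The test that rejects when $T\ge\varepsilon$ has
both errors at most $1/8$ against $\{D\ge\varepsilon\}$. Hence
$\varepsilon_n\le8\,\mathcal U_n$. Theorem~\ref{thm:ustat} with
$\delta=1/8$ gives $\mathcal U_n\le aB+34b\sqrt{B/n}$ for every majorant.
The remaining inequalities are Theorem~\ref{thm:lower}.
\end{proof}

An estimator $\widehat D$ with maximal absolute risk $\rho$ over $\cP_B$
gives the confidence bound $\max(\widehat D,0)+8\rho$, whose mean at the
target is at most $9\rho$. The minimax estimation risk is therefore at
least $H_n(D)/288$.

Corollary~\ref{cor:scale} also gives a way to bound $\mathfrak h$ from
below. Suppose that $D$ extends continuously to $L^2_0$. For a finitely
supported prior on $L^2_0$,
\begin{equation}\label{eq:recipe}
 \E e^{\ip f{f'}}<\tfrac32\ \text{ and }\ D(f)\ge\varepsilon
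 \text{ on the support}\quad\Longrightarrow\quad
 \mathfrak h(D)\gtrsim\varepsilon .
\end{equation}
To see this, approximate the support by bounded centered functions, divide
them by $\sqrt n$ for large $n$, and use
$\sqrt n\,W_n\lesssim\mathfrak h$ with $B=2$.

\begin{remark}[The kernel case]\label{rem:ksd}
Let $K\ne0$ be a Stein kernel that satisfies Stein's identity and
$\E_0K(X,X)<\infty$. Then $\operatorname{KSD}(f)^2=\ip K{f\otimes f}$ and
$\|K\|_{\HS}=\|C_\star\|_{\HS}$. The single tensor
$A_2=K/(\sqrt2\|K\|_{\HS})$ gives
$\mathfrak h^2\le\sqrt2\,\|C_\star\|_{\HS}$. For the converse we use the
prior of \citep{gogolashvili2026}. Let $(\lambda_j,\phi_j)$ be the
eigenpairs of $K$ on $L^2_0$, and take
$f=\frac12\sum_{j\le J}\pm(\lambda_j/\|K\|_{\HS})^{1/2}\phi_j$ with
independent uniform signs. Then $\E e^{\ip f{f'}}\le e^{1/32}$, and
$\operatorname{KSD}(f)^2\to\|K\|_{\HS}/4$ as $J$ grows. By
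\eqref{eq:recipe},
$\mathfrak h(\operatorname{KSD})\asymp\|C_\star\|_{\HS}^{1/2}$.
\end{remark}

\begin{remark}[Linear and polynomial majorants]
For a Donsker class $\mathcal F$, the analogue of the trace scale is the
expected supremum of the limiting Gaussian process. By the theorem of
\citet{talagrand1987}, it is comparable to the infimum of the $b$ for
which $D(f)\le b\sup_{j\ge1}|\ip{a_j}f|$ with
$\|a_j\|_2^2\le1/\log(j+1)$. The plug-in is thus governed by linear
majorants of $D$, and the optimal test by polynomial ones.
\end{remark}

The next result, proved in Appendix~\ref{app:sharp}, shows that the
constants in the converse theorems are best possible. It also shows that
the bound on likelihood ratios cannot be dropped.

\begin{proposition}[Sharpness]\label{prop:sharp}
\begin{enumerate}
\item[(i)] Let $P_0$ be nonatomic and $B>1$. The second inequality in
\eqref{eq:upper} fails for some $\cA\subseteq\cP_B$ if $\kappa$ is
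replaced by any larger number. Also, some $\cA\subseteq\cP_B$ has
$N(1/4)<\infty$ and $n^\star(1/4)\ge\frac3{16}(B-1)N(1/4)$.
\item[(ii)] For every $\lambda>1/2$ there is a sequence of Gaussian
problems with $M^{\mathrm G}(\lambda t)\to\infty$ and
$R^{\mathrm G}_t\to1$.
\end{enumerate}
\end{proposition}

\subsection{Two examples at a Gaussian target}\label{sec:examples}

Let $P_0=N(0,I_d)$ with $d\ge2$. The first example shows that majorants of
bounded degree do not suffice. Fix an even integer $p\ge2$, and take the
Stein class of constant vector fields in the unit ball of the dual of
$\ell_p^d$. Then $D(P)=\|\E_PX\|_p$, and the plug-in error at the target
is of order $d^{1/p}/\sqrt n$.

The coordinate functions $x_i$ are orthonormal. The tensor
$A_p=(p!\,d)^{-1/2}\sum_ix_i^{\otimes p}$ gives
$\mathfrak h\le(p!\,d)^{1/(2p)}$. For a lower bound, form
$s=\lfloor\sqrt d\rfloor$ disjoint blocks of $s$ coordinates, choose one
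coordinate uniformly from each, and let $f$ be half their sum. Then
$\E e^{\ip f{f'}}\le\exp(e^{1/4}-1)<3/2$ and $D(f)=s^{1/p}/2$. By
\eqref{eq:recipe},
\[
 \mathfrak h(D)\asymp_pd^{1/(2p)},
\]
in agreement with the classical $\ell_p$ detection rate
\citep{ingster2003}. On the other hand, a normalized $A$ has
$\sum_i\sum_kA_k(x_i)^2\le\sum_k1/k!\le2$. So some $i$ has
$A_k(x_i)^2\le2/d$ for all $k$. A majorant $(0,b,A)$ of degree at most $q$
extends to $f=x_i$ by continuity, and hence has $b\ge(d/2)^{1/(2q)}$.
Every degree $q<p$ loses a power of the dimension.

The second example shows how Corollary~\ref{cor:sample} gives a sharp
answer without the design of a test. We consider departures from the
target along one unknown direction, as in non-Gaussian component analysis
\citep{diakonikolas2017}. Let $h:\R\to[-1,1]$ be even, with mean zero and
positive variance under $N(0,1)$. Let $\psi(t)=\E h(Z_1)h(Z_2)$, where
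$Z_1,Z_2$ are jointly normal and standard with correlation $t$.

\begin{proposition}[Hidden direction]\label{prop:hidden}
For $\cA=\{(1+h(v^\top x))P_0:\|v\|_2=1\}$,
\[
 n^\star(1/4)\asymp\inf_{0<t<1}\frac{1+d\log\frac1{1-t^2}}{\psi(t)},
\]
with constants that depend on neither $d$ nor $h$.
\end{proposition}

The proof is in Appendix~\ref{app:hidden}. For instance, the oscillating
profile $h(z)=\frac12(\cos\gamma z-e^{-\gamma^2/2})$ with $\gamma\ge2$ has
$n^\star(1/4)\asymp d\log\gamma$.

\section{Conclusion}\label{sec:conclusion}

The second moment method with an optimized prior is tight up to constants
for every signal set in the Gaussian shift model, and for every
goodness-of-fit problem with a fixed bound on likelihood ratios. If no
prior has a small second moment, a Hilbert space projection gives one
statistic that has a large mean under all alternatives. Squaring and
resampling this statistic turns it into a test. For discrepancies, this
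extends the Hilbert--Schmidt scale of KSD to tests and upper confidence
bounds based on any class of test functions.

Three questions remain. Our results do not characterize the two-sided
estimation risk of a general discrepancy. For unbounded likelihood ratios,
Proposition~\ref{prop:sharp} shows that formula \eqref{eq:N} must be
modified. Finally, it would be useful to know for which discrepancies a
near-optimal majorant, and the resampled statistics built from it, can be
computed efficiently.

\appendix

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Let $O_\rho h(y)=\E h(\rho y+\sqrt{1-\rho^2}\,Z')$ be the
Ornstein--Uhlenbeck operator. Borell's inequality
\citep{borell1982,mossel2013} states that, for $h\ge0$, $q<p<1$ and
$0\le\rho\le\sqrt{(1-p)/(1-q)}$,
\[
 \|O_\rho h\|_q\ge\|h\|_p,
 \qquad\text{where }\|h\|_p=(\E h(Z)^p)^{1/p}.
\]
It is dimension-free and holds for a countable Gaussian sequence. We use
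it with $\rho=\sqrt\lambda$, $p=1/2$ and $q=-s$, where
$s=1/(2\lambda)-1>0$.

Let $L_\theta$ be the likelihood ratio of $\sqrt{\lambda t}\,\theta+Z$
with respect to $Z$. Then
$\E_0L_\theta L_{\theta'}=e^{\lambda t\ip\theta{\theta'}}$. The projection
argument in the proof of Theorem~\ref{thm:test} gives a function $U$ with
\[
 \E U(Z)^2\le\frac1{M^{\mathrm G}(\lambda t)},\qquad
 \E U(\sqrt{\lambda t}\,\theta+Z)\ge1\quad\text{for all }\theta\in\Theta .
\]
Put $G=O_\rho(U^2)$, so that $\E_0G\le1/M^{\mathrm G}(\lambda t)$. For
$\theta\in\Theta$, let $h_\theta(z)=U(\sqrt{\lambda t}\,\theta+z)^2$. Then
$\|h_\theta\|_{1/2}\ge1$ and $G(\sqrt t\,\theta+Z)=O_\rho h_\theta(Z)$.
Borell's inequality yields $\E\,G(\sqrt t\,\theta+Z)^{-s}\le1$.

Thus \eqref{eq:moments} holds with $\eta=1/M^{\mathrm G}(\lambda t)$.
Since $s/(1+s)=1-2\lambda$, the theorem follows from \eqref{eq:totest}.
The choice $\lambda=1/4$ corresponds to $s=1$. \qed

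\section{Proof of Theorem~\ref{thm:ustat}}\label{app:ustat}

Fix $P=(1+f)P_0\in\cP_B$. For $k>n$,
\[
 |A_k(f)|^{1/k}\le(k!)^{-1/(2k)}\|f\|_2\le\sqrt{eB/n}.
\]
If $[f]_A\le\sqrt{eB/n}$, then \eqref{eq:majorant} gives
$D(P)\le T_\delta$ surely. Otherwise $[f]_A=|A_k(f)|^{1/k}>0$ for some
$k\le n$. Because $A_k$ is centered in each variable,
\[
 \E_{P_r}U_k=\ip{A_k}{(1+rf)^{\otimes k}}=r^kA_k(f).
\]
Lemma~\ref{lem:key} and Markov's inequality give
\[
 P^{\otimes n}\bigl(S(U_k^2)<\delta\,r^{2k}A_k(f)^2\bigr)\le\delta .
\]
Outside this event, $T_\delta\ge aB+b[f]_A\ge D(P)$. This proves the
coverage statement.

At the target, the summands of $U_k$ are orthogonal. Hence
\[
 \E_0S(U_k^2)=\E_0U_k^2=\binom nk^{-1}\|A_k\|_{\HS}^2
 \le\frac1{n(n-1)\cdots(n-k+1)}\le\Bigl(\frac en\Bigr)^k .
\]
The last step holds because the geometric mean of $n,\dots,n-k+1$ is at
least $(n!)^{1/n}\ge n/e$. Let
$V=\sqrt{n/e}\,\max_{k\le n}S(U_k^2)^{1/(2k)}$. For $z>1$, a union bound
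gives
\[
 P_0^{\otimes n}(V>z)\le\sum_{k\ge1}z^{-2k}=\frac1{z^2-1}.
\]
Therefore $\E_0V\le2+\int_2^\infty(z^2-1)^{-1}dz\le3$. Using
$\delta^{-1/(2k)}\le\delta^{-1/2}$ and $1/r\le2\sqrt B$, we obtain
\[
 \E_0T_\delta\le aB+b\sqrt{\frac{eB}n}+6b\sqrt{\frac{eB}{\delta n}}
 \le aB+12\,b\sqrt{\frac B{\delta n}} .
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{lemma}\label{lem:fock}
Let $\Theta\subseteq L^2_0$. If every finitely supported prior on $\Theta$
has $\E e^{\ip\theta{\theta'}}\ge3/2$, then there is a normalized sequence
$A$ with $[\theta]_A\ge1/3$ for all $\theta\in\Theta$.
\end{lemma}

\begin{proof}
If $\Theta$ is empty, take $A=0$. Otherwise consider
$\Phi(\theta)=(\theta^{\otimes k}/\sqrt{k!})_{k\ge1}$ in the Hilbert direct
sum of the spaces of symmetric tensors. We have
$\ip{\Phi(\theta)}{\Phi(\theta')}=e^{\ip\theta{\theta'}}-1$. Every point of
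the closed convex hull of $\Phi(\Theta)$ therefore has norm at least
$2^{-1/2}$.

Let $(w_k)_{k\ge1}$ be the unit vector in the direction of the point of
smallest norm, and put $A_k=w_k/\sqrt{k!}$. Then $A$ is normalized, and
for $\theta\in\Theta$,
\[
 \sum_{k\ge1}A_k(\theta)=\ip w{\Phi(\theta)}\ge2^{-1/2}>\sum_{k\ge1}3^{-k}.
\]
So $A_k(\theta)>3^{-k}$ for some $k$.
\end{proof}

If a prior as in the definition of $W_n$ exists at separation
$\varepsilon$, Proposition~\ref{prop:classical} shows that the risk against
$\{P\in\cP_B:D(P)\ge\varepsilon\}$ is at least $1/3$. Hence
$\varepsilon_n\ge W_n$.

Now let $\varepsilon>W_n$. Apply Lemma~\ref{lem:fock} to
$\Theta=\{\sqrt n\,f:f\in\cP_2,\ D(f)\ge\varepsilon\}$ to obtain $A$. Let
$f$ be bounded and centered with $D(f)>\varepsilon\|f\|_\infty$. Then
$\sqrt n\,\varepsilon f/D(f)\in\Theta$. By homogeneity of $[\cdot]_A$, this
gives $D(f)\le3\varepsilon\sqrt n\,[f]_A$. Thus
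$(\varepsilon,3\varepsilon\sqrt n,A)$ is a polynomial majorant, and
$H_n\le4\varepsilon$. Letting $\varepsilon\downarrow W_n$ proves
$H_n\le4W_n$.

For the last claim, let $0<\varepsilon<\mathfrak h(D)/3$, and let $\Theta$
be the set of all bounded centered $\theta$ with
$D(\theta)\ge\varepsilon$. If the hypothesis of Lemma~\ref{lem:fock} held,
homogeneity would give $D\le3\varepsilon[\cdot]_A$, contradicting the
choice of $\varepsilon$. So some finitely supported prior on $\Theta$ has
$\E e^{\ip\theta{\theta'}}<3/2$. For all large $n$, the functions
$\theta/\sqrt n$ from its support lie in $\cP_2$. Then
$W_n\ge\varepsilon/\sqrt n$, and the claim follows. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

(i) Take a set $E$ with $P_0(E)=\eta\in(0,1/B)$. Let $\cA$ consist of the
single distribution $P$ with
\[
 f=(B-1)\mathbf 1_E-\frac{(B-1)\eta}{1-\eta}\mathbf 1_{E^c},
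 \qquad \|f\|_2^2=\frac{(B-1)^2\eta}{1-\eta}.
\]
As $\eta\to0$, we have
$\E_0\sqrt{1+f}=1-\frac12\eta(\sqrt B-1)^2+O_B(\eta^2)$. Hence
\[
 \bigl(\E_0\sqrt{1+f}\bigr)^2\bigl(1+\lambda\|f\|_2^2\bigr)
 =1+\eta(B-1)^2(\lambda-\kappa)+O_{B,\lambda}(\eta^2).
\]
For $\lambda>\kappa$ and small $\eta$ this exceeds one. Its $n$th power is
$(\E_0\sqrt{\Lambda_\pi})^2M_n(\lambda)$, which proves the first claim.

The total variation distance between $P$ and $P_0$ is $(B-1)\eta$. So
$R_n\ge1-n(B-1)\eta$, and $n^\star(1/4)\ge3/(4(B-1)\eta)$. The term $k=1$
in \eqref{eq:N} gives $N(1/4)\le4/((B-1)^2\eta)$. This proves the second
claim.

(ii) Let $\Theta$ consist of $d$ orthonormal vectors, and let $t=c\log d$
with $1/\lambda<c<2$. The uniform prior is optimal, and
\[
 M^{\mathrm G}(\lambda t)=1+\frac{d^{\lambda c}-1}d\longrightarrow\infty
 \qquad(d\to\infty).
\]
Its likelihood ratio is $\Lambda=d^{-1}\sum_{i\le d}e^{\sqrt tY_i-t/2}$.
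Choose $p\in(1,2]$ with $pc<2$. By the von Bahr--Esseen inequality, the
$p$th absolute moment of a sum of independent centered variables is at
most twice the sum of their $p$th absolute moments. Therefore
\[
 \E_0|\Lambda-1|^p\lesssim d^{1-p}e^{p(p-1)t/2}=d^{(p-1)(pc/2-1)}\to0 .
\]
It follows that $R_t^{\mathrm G}\ge\E_0\min(1,\Lambda)\to1$. \qed

\section{Proof of Proposition~\ref{prop:hidden}}\label{app:hidden}

Write $f_v(x)=h(v^\top x)$. Then $\cA\subseteq\cP_2$ and
$\ip{f_v}{f_{v'}}=\psi(v^\top v')$. By the Hermite expansion, $\psi$ is a
nonzero power series in $t^2$ with nonnegative summable coefficients and
no constant term. It is thus continuous, nonnegative and increasing in
$|t|$, and $\psi(t)/t^2$ is nondecreasing on $(0,1]$.

The uniform prior on $v$ is homogeneous. Let $\tau$ be the first
coordinate of a uniform unit vector. Corollary~\ref{cor:sample} gives
\[
 \frac1{n^\star(1/4)}\asymp Q:=\sup_{k\ge1}\frac{(\E\psi(\tau)^k)^{1/k}}k .
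\]
Put $q(t)=\Pr(|\tau|\ge t)$ and $\Psi=\sup_{0<t<1}\psi(t)/\log(e/q(t))$.
For $k=\lceil\log(e/q(t))\rceil$ we have
$(\E\psi(\tau)^k)^{1/k}\ge\psi(t)q(t)^{1/k}\ge\psi(t)/e$. Hence
$Q\ge\Psi/(2e)$. Conversely, $q(|\tau|)$ is uniform on $(0,1)$, so
$\psi(\tau)\le\Psi(1+\zeta)$ with $\zeta$ standard exponential. This gives
$(\E\psi(\tau)^k)^{1/k}\le\Psi(1+k)$, and $Q\le2\Psi$.

It remains to estimate $q$. Let $\alpha=(d-1)/2$ and $u=1-t^2$. The
variable $1-\tau^2$ has the $\mathrm{Beta}(\alpha,\frac12)$ law, so
\[
 q(t)=\frac{u^\alpha}{\mathrm B(\alpha,\frac12)}
 \int_0^1y^{\alpha-1}(1-uy)^{-1/2}\,dy\le u^\alpha .
\]
By Jensen's inequality for the density $\alpha y^{\alpha-1}$, the integral
is at least $\alpha^{-1}\sqrt{(\alpha+1)/(1+\alpha t^2)}$. Since
$\mathrm B(\alpha,\frac12)\lesssim\alpha^{-1/2}$ for $\alpha\ge\frac12$, we
get $q(t)\gtrsim u^\alpha/\sqrt{1+\alpha t^2}$. Also
$\log(1+\alpha t^2)\le\alpha\log(1/u)$. Therefore
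$\log(e/q(t))\asymp1+d\log(1/u)$, which proves the proposition. \qed

For the cosine profile,
$\psi(t)=\frac14e^{-\gamma^2}(\cosh(\gamma^2t)-1)$. At $t=1-\gamma^{-2}$ we
have $\psi(t)\asymp1$, so $n^\star(1/4)\lesssim d\log\gamma$. For the
reverse bound let $t_0=1-1/\gamma$. If $t\ge t_0$, then $\psi(t)\le1$ and
$\log\frac1{1-t^2}\gtrsim\log\gamma$. If $t\le t_0$, the ratio in
Proposition~\ref{prop:hidden} is at least
$dt^2/\psi(t)\ge dt_0^2/\psi(t_0)\ge de^\gamma$. Hence
$n^\star(1/4)\asymp d\log\gamma$.

\end{document}
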